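# Sharp Thresholds in the Number of Tasks for Multitask Representation Learning with Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) studied a two-layer convolutional network trained by gradient descent on data with a weak task-shared feature and strong task-specific features. Their main theorems give test error at least about $p/4$ for one task, where $p$ is the frequency of the shared feature, and polynomially small test error for polynomially many tasks. We determine the transition between these outcomes, including its leading constant. On one side the test error is $p\pm o(1/n)$, where $n$ is the sample size per task. On the other side it is exponentially small. The boundary depends on the strength of the feature noise. Weak feature noise gives one critical number of tasks. Intermediate feature noise gives two, and training beyond the second one destroys the shared feature. Under strong feature noise, no polynomial number of tasks helps. The results cover both sparse and dense noise.

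## 1 Introduction

Multi-task learning fits one model to several related problems so that it can find a representation common to them. Much of its theory concerns empirical risk minimizers. It is harder to say whether gradient descent on a non-linear network finds the common representation.

Li et al. (2025) addressed this question for a two-layer convolutional neural network (CNN). Each input contains noise together with either a weak feature shared by all tasks or a strong feature specific to one task. In their account, a single task fits the weak examples by memorizing noise, whereas many tasks together learn the shared feature. Their theorems compare two regimes far from each other. They do not say how many tasks are needed, what the error is when there are too few, or whether further tasks always help.

We answer these questions for the same data model, network and algorithm. We show that the shared feature follows a scalar differential equation. It is learned if the solution blows up before noise memorization intervenes, and it is lost permanently if memorization comes first or the solution crosses zero.

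### 1.1 Our Contribution

- We find the critical number of tasks $K_-$ up to a factor $1+o(1)$.
- We sharpen both error bounds. The lower bound $p/4$ becomes the exact value $p\pm o(1/n)$, and the polynomial upper bound becomes $\exp(-n^c)$. Both statements hold at all but $\mathrm{poly}(n)/\eta$ iterations of an infinite run with step size $\eta$.
- We prove negative transfer. For an explicit interval of feature-noise strengths, the error on every task returns to $p$ at a second sharp threshold $K_+$. Above this interval, multi-task learning fails for every polynomial number of tasks.
- We remove the requirement that the noise patches have disjoint supports.

**Notation.** Limits are taken as $n\to\infty$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$. We write $A\lll B$ if $A\le n^{-c}B$ for some constant $c>0$ and all large $n$. Estimates are uniform over examples, neurons and iterations. We write $z_+=\max(z,0)$.

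## 2 Related Work

**Multi-task representation learning.** Baxter (2000) and Maurer et al. (2016) bound the statistical benefit of a shared representation. Cai et al. (2026) give sharp rates for estimating a shared subspace. Collins et al. (2024) prove that multi-task pretraining of two-layer ReLU networks learns features. Huang et al. (2024) separate federated from local training of two-layer CNNs. Yang et al. (2020) describe positive and negative transfer precisely in linear regression. The closest work is Li et al. (2025), with which we compare in Section 4.3.

**Optimization and generalization in deep learning.** The smoothed ReLU and the tensor-power comparison of growth rates come from Allen-Zhu & Li (2020). Cao et al. (2022) locate the transition between signal learning and memorization for $\mathrm{ReLU}^q$ networks at $n\,\mathrm{SNR}^q\approx1$, up to logarithmic factors. Kou et al. (2023) treat ReLU networks. Shen et al. (2022) and Oh & Yun (2024) study rare features in the presence of feature noise, with well-separated learning speeds. To our knowledge, these analyses give neither the leading constant of the transition nor a second transition.

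We borrow three further ideas. Our noise coordinates are a form of the signal-noise decomposition of Cao et al. (2022). The observation that fitting feature noise can reverse a feature is due to Zou et al. (2021). Following Li et al. (2025), we bound discounted sums of loss derivatives by the size of the learned weights, and we read off the reversal from approximate stationarity.

## 3 Preliminaries

**Problem setup.** There are $K\ge1$ tasks with $n$ independent examples each. Put $N=nK$. Let $\mathbf v=\mathbf e_1$ and $\mathbf v_k=\mathbf e_{k+1}$ in $\mathbb R^d$. An example from task $k$ has a uniform label $y\in\{\pm1\}$ and $H$ patches, generated as in Li et al. (2025).

**Definition 3.1 (Feature patch).** The patch $\mathbf x_1$ equals $\alpha y\mathbf v$ with probability $p$, and $y\mathbf v_k$ otherwise. We call the example *shared* or *specific* accordingly.

**Definition 3.2 (Noise patches).** For $h=2,\dots,H$, the patch $\mathbf x_h$ equals $\boldsymbol\xi_h=\boldsymbol\zeta_h-\beta_hy\mathbf v$. The vectors $\boldsymbol\zeta_h$ are independent. Each has independent $\mathcal N(0,\sigma_p^2)$ entries on a uniformly random $s$-subset of $[d]\setminus[K+1]$, and zeros elsewhere.

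The activation $\sigma$ satisfies $\sigma(0)=0$ and $\sigma'(z)=\min\{1,(z_+/\rho)^{q-1}\}$. The network outputs and the objective are
$$F_j(\mathbf W,\mathbf x)=\sum_{r=1}^m\sum_{h=1}^H\sigma(\langle\mathbf w_{j,r},\mathbf x_h\rangle),\qquad L(\mathbf W)=\frac1N\sum_{i=1}^N\log(1+e^{-M_i})+\frac\lambda2\|\mathbf W\|_F^2 .$$
Here $j\in\{\pm1\}$, and $M_i=F_{y_i}-F_{-y_i}$ is the margin of example $i$. We run gradient descent with step size $\eta$ from independent $\mathcal N(0,\sigma_0^2)$ weights. Single-task learning is the case $K=1$. The test error $\mathrm{err}_k(\mathbf W)$ is the probability that $F_y\le F_{-y}$ on a new example from task $k$.

**Other requirements.** Put $\nu=\sigma_p\sqrt s$ and $\beta=\sum_h\beta_h$. The integers $q\ge3$, $H\ge2$ and the probability $p\in(0,1)$ are fixed, and $\beta_h=\Theta(\beta)$. We assume throughout:

- **(C1)** $m\ge\log^2n$ and $\rho\le1$. Both $m$ and $1/\rho$ are at most polylogarithmic. The quantities $K,d,1/\beta,1/\lambda,1/\sigma_0$ are at most polynomial.
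- **(C2)** $\alpha\le1\le\nu$, $\ \nu^q\lll n$, $\ \nu\sigma_0\lll1$, and $\beta\lll\alpha\nu\sigma_0$.
- **(C3)** $\eta\lll1$ and $\lambda\lll\nu^q\sigma_0^{q-2}/N$.
- **(C4)** Either $s\ggg1$ and $d\ggg(Ns)^2$ (the sparse case), or $s\ggg(N/(\alpha\beta))^2$.

Under (C2), specific features grow faster than noise, the initialization is small, and feature noise hardly changes a noise pre-activation. Under (C3), weight decay does not suppress the initial growth. The second option in (C4) includes fully dense noise, $s=d-K-1$.

## 4 Main Results

Let $c_q=\mathbb E[G_+^{q-1}]$ for a standard Gaussian $G$, and set
$$g=\sqrt{2\log m},\qquad R=\max\Big\{m,\ \frac{N\beta\log n}{\nu^2\sigma_0}\Big\},\qquad g_R=\sqrt{2\log R}.$$
The outcome depends on three numbers:
$$\kappa_n=\frac{pN\alpha^q}{2\nu^q}\Big(\frac g{g_R}\Big)^{q-2},\qquad \theta_n=\frac{2c_q\beta\nu^{q-1}}{\alpha^qg^{q-1}},\qquad \omega_n=\frac{pK\alpha^q}{1-p}.$$
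Take as the unit of time the time that the shared feature would need in the absence of noise. Then memorization intervenes at time $\kappa_n$, and the specific features are learned at time $\omega_n$. The number $\theta_n$ measures the feature noise and does not depend on $K$.

We assume that these numbers have limits $\kappa,\theta,\omega\in[0,\infty]$, as they always do along a subsequence. By (C2), $\omega_n\lll\kappa_n$. In particular, $\kappa<\infty$ implies $\omega=0$.

Define
$$\Psi(\theta)=\int_1^\infty\frac{(q-2)\,du}{u^{q-1}-\theta}\quad(0\le\theta<1),\qquad \Xi(\theta)=\int_{\theta^{1/(q-1)}}^1\frac{(q-2)\,du}{\theta/p-u^{q-1}}\quad(p<\theta\le1),$$
and put $\Psi(\theta)=\infty$ for $\theta\ge1$. We have $\Psi\ge\Psi(0)=1$. The function $\Xi$ decreases continuously and strictly from $\infty$ to $0$. Let $\theta_c$ be its inverse, so that $\theta_c(0)=1$, and put $\theta_c(\infty)=p$.

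### 4.1 Single-Task Learning and Other Failures

**Theorem 4.1.** *Let $K\ge1$. Suppose that $\kappa<\Psi(\theta)$ or $\theta>\theta_c(\omega)$. With probability $1-o(1)$, all but $\mathrm{poly}(n)/\eta$ of the iterations $t\ge0$ satisfy $\|\nabla L(\mathbf W^{(t)})\|_F\le\lambda\beta/n$ and the following:*

- *The training error is zero.*
- *$\mathrm{err}_k(\mathbf W^{(t)})=p\pm o(1/n)$ for every task $k$.*

The network therefore misclassifies almost every new example that carries the shared feature.

### 4.2 Multi-Task Learning

**Theorem 4.2.** *Suppose that $\kappa>\Psi(\theta)$ and $\theta<\theta_c(\omega)$. If $\omega=\infty$, suppose also that*
$$K\alpha\beta\nu^{q-1}\sigma_0\lll1. \tag{1}$$
*There are a constant $c>0$ and a time $T_*=\widetilde O(N/(\eta\nu^q\sigma_0^{q-2}))$ such that, with probability $1-o(1)$, the following hold for every $t\ge T_*$:*

- *The training error is zero.*
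- *$\mathrm{err}_k(\mathbf W^{(t)})\le\exp(-n^c)$ for every task $k$.*

*The gradient bound of Theorem 4.1 again holds at all but $\mathrm{poly}(n)/\eta$ iterations.*

Since $K\beta\nu^{q-1}=\widetilde\Theta(\omega_n\theta_n)$, condition (1) holds automatically when $\omega<\infty$.

To express the theorems in terms of $K$, let $R_*=\max\{m,\ \beta\nu^{q-2}\log n/(\alpha^q\sigma_0)\}$ and
$$K_-=\frac{2\Psi(\theta)}{pn}\Big(\frac\nu\alpha\Big)^q\Big(\frac{\log R_*}{\log m}\Big)^{(q-2)/2},\qquad K_+=\frac{(1-p)\,\Xi(\theta)}{p\,\alpha^q}.$$
Say that training *fails* or *succeeds* if the conclusion of Theorem 4.1 or Theorem 4.2 holds, respectively.

**Corollary 4.3.** *Fix $\epsilon\in(0,1)$.*

1. *If $\theta<p$, training fails for $K\le(1-\epsilon)K_-$. It succeeds for all $K\ge(1+\epsilon)K_-$ that satisfy (1).*
2. *If $p<\theta<1$, training succeeds for $(1+\epsilon)K_-\le K\le(1-\epsilon)K_+$. It fails for $K\le(1-\epsilon)K_-$ and for $K\ge(1+\epsilon)K_+$.*
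3. *If $\theta>1$, training fails for every $K$.*

*Proof.* For large $n$, $\kappa_n$ is increasing in the real variable $K$. At $K=(1\pm\epsilon)K_-$ we have $\Omega(R_*)\le R\le O(R_*\log^qR_*)$, so $\kappa_n\to(1\pm\epsilon)\Psi(\theta)$. Also, $\omega_n=\Xi(\theta)K/K_+$ when $p<\theta<1$, and $p\le\theta_c\le1$. Apply the theorems along subsequences. ∎

### 4.3 Discussion

**An example.** Take $q=3$, $\nu=n^{0.3}$, $\alpha=n^{-0.1}$, $\sigma_0=n^{-0.4}$ and $\beta=2\theta n^{-0.9}\log m$, with $p<\theta<1$. Then
$$K_-\sim\frac{2\,\mathrm{artanh}\sqrt\theta}{p\sqrt\theta}\,n^{0.2}\sqrt{\frac{\log n}{10\log m}},\qquad K_+=\frac{1-p}p\,\Xi(\theta)\,n^{0.3}.$$
As tasks are added, the limiting error goes from $p$ to $0$ and back to $p$. The second transition occurs because each specific feature receives a $1/K$ share of the gradient. With many tasks, the specific examples stay unfitted for longer, and their feature noise keeps pushing against $\mathbf v$.

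**Comparison with Li et al. (2025).** We use inequalities in place of their list of exponents. In the version we worked from, that list includes
$$s=n^c,\quad \sigma_p=n^{-1/2+1/(4q)},\quad \sigma_0=n^{-c/(6q)},\quad \alpha=n^{-c/(10q^2)},\quad \beta_h=n^{-c/(18q)}.$$
Their proofs use $\nu\sigma_0\le1$ and $\nu^q\ge n\alpha^q$, up to logarithms. The list cannot satisfy both: the first forces $c<1$, and then $\nu^q\le n^{1/4}\lll n\alpha^q$.

Adjusting $\sigma_p$ to meet these inequalities does not suffice for multi-task success. Keep their $\alpha,\beta_h,\sigma_0$ with $c=6$, and take $\nu=n^{1/q-1/(5q^2)}$. Both inequalities and (C2) hold, but $\theta=\infty$. For small $\lambda$ and large $d$, Theorem 4.1 then gives error $p\pm o(1/n)$ for every polynomial $K$. Thus the condition on $\theta$ cannot be dropped. We do not use their theorems in our proofs.

Our success probability is $1-o(1)$, whereas theirs is stated as $1-O(1/n)$. The leading constants depend on the maximum of $m$ Gaussians, which concentrates slowly.

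## 5 Proof Sketch of Main Results

As in Li et al. (2025), training has a pattern learning stage and a regularization stage. Complete proofs are in the appendices.

### 5.1 Important Lemma: Tensor-Power Method with Exact Constants

The usual tensor-power lemma compares two sequences up to logarithmic factors. We keep the constants by following $x^{2-q}$, which changes almost linearly.

**Lemma 5.1.** *Let $x_t>0$, $k_t\ge0$ and $S_t=(q-2)\sum_{t'<t}k_{t'}$.*

1. *If $x_{t+1}\le x_t+k_tx_t^{q-1}$, then $x_t^{2-q}\ge x_0^{2-q}-S_t$.*
2. *If $x_{t+1}\ge x_t+k_tx_t^{q-1}$ and $k_tx_t^{q-2}\le\epsilon$, then $x_t^{2-q}\le x_0^{2-q}-(1+\epsilon)^{1-q}S_t$.*

### 5.2 Pattern Learning Stage

Put
$$a_{j,r}=\langle\mathbf w_{j,r},j\mathbf v\rangle,\qquad u_{j,r}=\frac{a_{j,r}}{\sigma_0g},\qquad \Delta=\frac{(q-2)\eta p\alpha^q(\sigma_0g)^{q-2}}{4\rho^{q-1}}.$$
In the time variable $\tau=\Delta t$, the leading neuron follows
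$$(q-2)\,\mathsf u'(\tau)=|\mathsf u|^{q-1}-\begin{cases}\theta/p,&\tau<\omega,\\ \theta,&\tau\ge\omega,\end{cases}\qquad \mathsf u(0)=1. \tag{2}$$
Let $\tau_\infty\in(0,\infty]$ be its blow-up time. Separation of variables gives $\tau_\infty=\Psi(\theta)$ when $\omega=0$. For $p<\theta\le1$, the first phase needs time $\Xi(\theta)$ to bring $\mathsf u$ down to $\theta^{1/(q-1)}$, the unstable equilibrium of the second phase. Comparing $\mathsf u$ with the equilibria of the two phases gives the following alternatives:

- If $\theta<\theta_c(\omega)$, then $\tau_\infty<\infty$.
- If $\theta_c(\omega)<\theta<\infty$, then $\mathsf u$ becomes negative in finite time.

**Lemma 5.2.** *Suppose that $\theta<\infty$, and fix $\tau_0<\min(\kappa,\tau_\infty)$. With probability $1-o(1)$, uniformly over $\Delta t\le\tau_0$ and $j=\pm1$,*
$$\max_r|u_{j,r}^{(t)}|=O(1),\qquad \max_ru_{j,r}^{(t)}=\mathsf u(\Delta t)+o(1).$$

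Memorization can end this stage in two ways. Once most shared examples are memorized, they supply no more gradient. Moreover, a neuron that memorizes an example loses about $\beta\log n/\nu^2$ from $a_{j,r}$. Hence about $\nu^2\sigma_0/(\beta\log n)$ early memorizations reverse its sign. These mechanisms give the two entries in the definition of $R$.

### 5.3 Regularization Stage

If the shared feature wins, it fits the examples faster than noise can, and it is retained forever. Otherwise the shared examples stay memorized. At an approximately stationary point, both classes then have reversed components along $\mathbf v$, and their sizes agree up to logarithmic factors. Since $\beta\lll\alpha$, this forces the wrong prediction for both labels.

## 6 Conclusion and Future Work

We determined when gradient descent learns the shared feature in this model, with exact constants and exact limiting errors. The benefit of multi-task training need not be monotone in the number of tasks.

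The analysis is asymptotic, and we report no experiments. It leaves open the critical boundaries themselves and the case $\theta<p$ with $K$ so large that (1) fails. Deeper networks and task-specific output layers are natural next cases.

## A Preparation for the Proofs

### A.1 Gradient Calculations

Let $\mathcal S_j$ be the set of shared examples with label $j$. Let $\mathcal T_{j,k}$ be the set of specific examples of task $k$ with label $j$. Write
$$\ell_i=\frac1{1+e^{M_i}},\qquad \gamma=1-\eta\lambda,\qquad \mathsf D_{t_0}^t[f]=\sum_{t_0\le t'<t}\gamma^{t-1-t'}f^{(t')}.$$

The training vectors $\boldsymbol\zeta_{i,h}$ are linearly independent on the event of Lemma A.1 below. Let $\boldsymbol\zeta^*_{i,h}$ be the vector in their span that has inner product $\|\boldsymbol\zeta_{i,h}\|^2$ with $\boldsymbol\zeta_{i,h}$ and is orthogonal to the others. Define
$$b_{j,r,k}=\langle\mathbf w_{j,r},j\mathbf v_k\rangle,\qquad z_{j,r,i,h}=\langle\mathbf w_{j,r},\boldsymbol\zeta_{i,h}^*\rangle,\qquad x_{j,r,i,h}=\frac{z_{j,r,i,h}}{\nu\sigma_0}.$$
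A noise coordinate or pre-activation of example $i$ is *own* if $j=y_i$, and *opposite* otherwise. Let $Z_i$ be the largest own $z$ of example $i$, and put $X_i=Z_i^{(0)}/(\nu\sigma_0)$.

Set
$$\Lambda_j=\frac1N\sum_{i\in\mathcal S_j}\ell_i,\qquad \pi_{j,r}=\frac1N\sum_{i,h}\beta_h\ell_i\,\sigma'(\langle\mathbf w_{j,r},\boldsymbol\xi_{i,h}\rangle)\in[0,\beta].$$
With a superscript $+$ for the next iterate, the updates are
$$a_{j,r}^+=\gamma a_{j,r}+\eta\alpha\big[\Lambda_j\sigma'(\alpha a_{j,r})+\Lambda_{-j}\sigma'(-\alpha a_{j,r})\big]-\eta\pi_{j,r}, \tag{3}$$
$$b_{j,r,k}^+=\gamma b_{j,r,k}+\frac\eta N\sum_{i\in\mathcal T_{1,k}\cup\mathcal T_{-1,k}}\ell_i\,\sigma'(jy_ib_{j,r,k}), \tag{4}$$
$$z_{j,r,i,h}^+=\gamma z_{j,r,i,h}+\frac\eta Njy_i\ell_i\|\boldsymbol\zeta_{i,h}\|^2\sigma'(\langle\mathbf w_{j,r},\boldsymbol\xi_{i,h}\rangle). \tag{5}$$

By (5), the accumulated *push* of the feature noise satisfies, term by term,
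$$P_{j,r}^{(t)}:=\eta\,\mathsf D_0^t[\pi_{j,r}]=\sum_{i,h}\beta_h\frac{|z_{j,r,i,h}^{(t)}-\gamma^tz_{j,r,i,h}^{(0)}|}{\|\boldsymbol\zeta_{i,h}\|^2}. \tag{6}$$
By (3), $a_{j,r}^{(t)}\ge-|a_{j,r}^{(0)}|-P_{j,r}^{(t)}$.

Put $\bar\ell_j=4\Lambda_j/p$. As long as $\alpha|a_{j,r}|\le\rho$, equation (3) gives
$$u_{j,r}^{(t)}=\gamma^tu_{j,r}^{(0)}+\frac\Delta{q-2}\mathsf D_0^t\big[\bar\ell\,|u_{j,r}|^{q-1}\big]-\frac{P_{j,r}^{(t)}}{\sigma_0g}. \tag{7}$$
Here $\bar\ell$ means $\bar\ell_j$ when $u_{j,r}\ge0$, and $\bar\ell_{-j}$ otherwise.

Since $\sigma'(z)\le z_+/\rho$, a coordinate $a\le0$ satisfies $a^+\le(\gamma-\eta/\rho)a\le0$. Thus **a nonpositive $a_{j,r}$ stays nonpositive forever**. If $u_{j,r}^{(t)}>0$, it was therefore positive at all earlier times. Dropping the push and applying Lemma 5.1 gives
$$(u_{j,r}^{(t)})^{2-q}\ge(u_{j,r}^{(t_0)})^{2-q}-\Delta\sum_{t_0\le t'<t}\bar\ell_j^{(t')}\qquad(t_0\le t). \tag{8}$$

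Finally, define
$$\delta=\frac\rho{m\log n},\qquad \mu=\frac{\eta\nu^q\sigma_0^{q-2}}{2N\rho^{q-1}},\qquad T(X)=\frac{X^{2-q}}{(q-2)\mu},\qquad T_*=2T(1).$$
The definitions and (C1)–(C3) imply
$$\Delta T(g_R)=\kappa_n,\quad \Delta,\ \mu,\ \eta\lambda T_*\lll1,\quad \frac N{\eta\nu^2}\lll T(\log n),\quad \kappa_n\theta_n=\widetilde\Theta\Big(\frac{N\beta}\nu\Big),\quad R\lll N. \tag{9}$$
In particular, $1-\gamma^t\lll1$ for $t\le T_*$.

### A.2 Data Structure and Initialization

**Lemma A.1.** *Fix a sufficiently small $\epsilon>0$. The following hold with probability $1-o(1)$.*

- **(E1)** *$|\mathcal S_j|=(1+o(1))pN/2$ and $|\mathcal T_{j,k}|=(1+o(1))(1-p)n/2$.*
- **(E2)** *Every training vector $\boldsymbol\zeta$ satisfies $|\|\boldsymbol\zeta\|/\nu-1|\lll1$, $\ \|\boldsymbol\zeta\|_\infty\le\sigma_p\log n$, $\ \|\boldsymbol\zeta^*\|\le2\nu$, and $\sum_{\boldsymbol\zeta'\ne\boldsymbol\zeta}|\langle\boldsymbol\zeta,\boldsymbol\zeta'\rangle|\lll\alpha\beta\nu^2$.*
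- **(E3)** *All initial weights have size at most $\sigma_0\log n$, and all $|x^{(0)}|\le\log n$. Moreover, $X_i\ge1$ and $\max_rb_{j,r,k}^{(0)}\ge\sigma_0$.*
- **(E4)** *$\max_ru_{j,r}^{(0)}$ and $\max_r|u_{j,r}^{(0)}|$ are $1+o(1)$. For all but $o(K)$ pairs $(j,k)$, $\max_rb_{j,r,k}^{(0)}=(1+o(1))\sigma_0g$. The average of $X_i^{2-q}$ over $\mathcal S_j$ is at most $(1+o(1))g^{2-q}$.*
- **(E5)** *For every $(j,r,h)$, over every set $\mathcal S_{j'}$ or $\mathcal T_{j',k}$, the average of $(x^{(0)}_{j,r,i,h})_+^{q-1}$ is $c_q+o(1)$, and the average of $(1+|x^{(0)}_{j,r,i,h}|)^{2q}$ is $O(1)$.*
- **(E6)** *For each neuron $(j,r)$, at most $NR^{-1-\epsilon}$ coordinates $x^{(0)}$ exceed $(1+\epsilon)g_R$. At least $NR^{-1+\epsilon}$ examples $i\in\mathcal S_j$ have $x_{j,r,i,2}^{(0)}\ge(1-\epsilon)g_R$ and all other own coordinates $x^{(0)}$ at most $g$.*

*Proof.* Binomial, Gaussian and chi-square concentration give (E1) and the first two claims of (E2). In the sparse case, all supports are disjoint except with probability $O(N^2s^2/d)$. In the other case, $\langle\boldsymbol\zeta,\boldsymbol\zeta'\rangle$ is conditionally a centered Gaussian with standard deviation at most $2\nu^2/\sqrt s$. The sum in (E2) is then $\widetilde O(N\nu^2/\sqrt s)\lll\alpha\beta\nu^2$.

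Thus the Gram matrix $\mathbf G$ of the normalized noise vectors satisfies $\|\mathbf G-\mathbf I\|\lll1$, which bounds $\|\boldsymbol\zeta^*\|$. Given the data, the vector of coordinates $x^{(0)}$ of a neuron is $\mathrm{diag}(\|\boldsymbol\zeta\|/\nu)\,\mathbf G^{-1/2}$ times a standard Gaussian vector. With probability $1-o(1)$, all $x^{(0)}$ therefore differ by $\lll1$ from independent standard Gaussians. Such a shift changes Gaussian tails at levels below $\log n$ by a factor $1+o(1)$. We may work with the independent variables.

For (E3), use Gaussian tails and the fact that $m$ Gaussians all lie below $1$ with probability at most $0.85^m$. Their maximum exceeds $g$ with probability $O(1/g)$. For fixed small $\epsilon'>0$, it lies below $(1-\epsilon')g$ with probability at most $\exp(-m^{\epsilon'})=o(g^{2-q})$. Markov's inequality and $X_i\ge1$ now give (E4). Truncation at $\log n$ and Hoeffding's inequality give (E5).

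The first count in (E6) has mean $O(NR^{-(1+\epsilon)^2})$. The second has mean $NR^{-(1-\epsilon)^2-o(1)}$. Since $R\lll N$, we have $NR^{-1-\epsilon}\ggg1$ for small $\epsilon$. Chernoff bounds finish the proof. ∎

From now on we work on this event, for finitely many fixed values of $\epsilon$.

### A.3 Bounds Along the Trajectory

Put $\Gamma_B=mB+2\log(1/\lambda)$ and $B_*=mH(\Gamma_2+2)+2$. The run is *$B$-bounded* up to time $T$ if $\alpha a_{j,r}^{(t)}\ge-B$ for all $j,r$ and $t\le T$. It is *calm* if it is $\delta$-bounded. By (3), if a calm run has all $\alpha a_{j,r}^{(t)}\ge-\delta/2$, then it is still calm at time $t+1$. We use this to close inductions.

**Lemma A.2.** *Suppose that the run is $B$-bounded up to $T$, where $B\le B_*$. Then, up to $T$:*

1. *All $\alpha|a|$, $|b|$ and $|z|$ are at most $\Gamma_B$. Also $b\ge-\sigma_0\log n$, and opposite coordinates satisfy $z\le z^{(0)}_+$.*
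2. *$|\langle\mathbf w_{j,r},\boldsymbol\xi_{i,h}\rangle-z_{j,r,i,h}|\le\iota\nu\sigma_0$, for a fixed sequence $0<\iota\lll1$.*
3. *$P_{j,r}=\widetilde O(N\beta/\nu^2)$.*
4. *If the run is calm, then $\ell_i\le1/2+o(1)$ for all $i$. If all own pre-activations of example $i$ are at most $2\delta$, then $\ell_i\ge1/2-o(1)$.*

*Proof.* We prove part 1 by induction. At a given time, it implies part 2, because by (E2) the difference is at most $\beta|a|+\alpha\beta\max|z|=\widetilde O(\beta/\alpha)\lll\nu\sigma_0$. Consequently $F_{-y_i}\le mB+o(1)$ for every $i$.

Gradient increments of $\alpha a$, $b$ and $z$ have size $O(\eta)$. Suppose that one of these quantities is at least $\Gamma_B-1$. Every example that can increase it has $M_i\ge2\log(1/\lambda)-3$. Its upward increment is therefore $O(\eta\lambda^2)\le\eta\lambda$, which weight decay cancels. This proves the upper bounds.

The gradient increments of $b$ and of own $z$ are nonnegative. Those of an opposite $z$ are nonpositive, and they vanish when $z<-\iota\nu\sigma_0$. This proves the remaining claims of part 1.

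Part 3 follows from (6). Part 4 follows from $mH\delta=o(1)$. ∎

**Lemma A.3 (Convergence).** *At most $\mathrm{poly}(n)/\eta$ iterations have $\|\nabla L\|_F>\lambda\beta/n$.*

*Proof.* The function $\sigma'$ is bounded by $1$ and is $(q-1)/\rho$-Lipschitz. Along any line with direction $\mathbf V$, the second derivative of $L$ is therefore almost everywhere at most
$$\widetilde O(1)\,\frac1N\sum_{i,h,j,r}\langle\mathbf V_{j,r},\mathbf x_{i,h}\rangle^2+\lambda\|\mathbf V\|_F^2.$$
By (E2), this is $\widetilde O(1+\nu^2/N)\|\mathbf V\|_F^2=\widetilde O(\|\mathbf V\|_F^2)$. Since $\eta\lll1$, the descent lemma gives $\sum_t\|\nabla L(\mathbf W^{(t)})\|_F^2\le2L(\mathbf W^{(0)})/\eta\le\mathrm{poly}(n)/\eta$. ∎

**Lemma A.4 (Test noise).** *Suppose that the run is $B_*$-bounded up to $t$. The noise patches of a new example satisfy the following, simultaneously for all neurons.*

1. *$|\langle\mathbf w_{j,r}^{(t)},\boldsymbol\xi_h\rangle|\lll1$, except with probability $\exp(-n^c)$ for some $c>0$.*
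2. *If $t\ge\log^2n/(\eta\lambda)$, then $|\langle\mathbf w_{j,r}^{(t)},\boldsymbol\zeta_h\rangle|\lll\alpha\beta$, except with probability $o(1/n)$.*

*Proof.* Outside the first $K+1$ coordinates,
$$\mathbf w_{j,r}^{(t)}=\gamma^t\mathbf w_{j,r}^{(0)}+\sum_{i,h}\big(z^{(t)}_{j,r,i,h}-\gamma^tz^{(0)}_{j,r,i,h}\big)\frac{\boldsymbol\zeta_{i,h}}{\|\boldsymbol\zeta_{i,h}\|^2}.$$
Each such entry is $\widetilde O(\sigma_0+J\sigma_p/\nu^2)$, where $J=1$ in the sparse case and $J=N$ otherwise. Given the new support, $\langle\mathbf w_{j,r},\boldsymbol\zeta_h\rangle$ is a centered Gaussian with standard deviation $\widetilde O(\nu\sigma_0+J/\sqrt s)\lll1$. Together with $\beta|a|\lll1$, this proves part 1.

In part 2, the initial term is negligible because $\gamma^t\le e^{-\log^2n}$. In the sparse case, the new supports miss all training supports except with probability $O(Ns^2/d)=o(1/n)$. In the other case, the sum contributes $\widetilde O(N/\sqrt s)\lll\alpha\beta$, except with superpolynomially small probability. ∎

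### A.4 Proof of Lemma 5.1

By the mean value theorem,
$$x^{2-q}-(x+kx^{q-1})^{2-q}=(q-2)k\,(x/\tilde x)^{q-1}$$
for some $\tilde x\in[x,\ x(1+kx^{q-2})]$. Use the monotonicity of $x^{2-q}$ and sum over the steps. ∎

## B The Pattern Learning Stage

In each lemma, the conclusions concern the initial part of the run on which its hypotheses hold.

**Lemma B.1 (Specific features).** *Suppose that the run is $B_*$-bounded. Let $t_{j,k}$ be the first time that $f=\max_rb_{j,r,k}$ reaches $\delta$.*

1. *$\Delta t_{j,k}=(1+o(1))\,\omega_n\,(f^{(0)}/(\sigma_0g))^{2-q}$ and $t_{j,k}\le T_*$. Afterwards, $f\ge\delta/2$.*
2. *For $i\in\mathcal T_{j,k}$ and $t\le T_*$, $\ \mathsf D_0^t[\ell_i]=(1/2+o(1))\min(t,t_{j,k})$.*
3. *Every noise coordinate of a specific example satisfies $|x^{(t)}-\gamma^tx^{(0)}|=\widetilde O(\nu^q/n)$.*

*Proof.* Assume inductively that the noise coordinates of $\mathcal T_{j,k}$ satisfy $|x|\le2\log n$. Then $M_i=\sum_r\sigma(b_{j,r,k})+o(1)$ on this set. Its loss derivatives agree up to a factor $1+o(1)$, and they equal $1/2+o(1)$ when $f\le\delta$.

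Update (4) applies the same increasing map to every $r$, so $f$ itself obeys (4). Since $\lambda\lll\sigma_0^{q-2}/K$, for $\sigma_0\le f\le\delta$ we get
$$f^+=f+(1+o(1))\frac{\eta(1-p)}{4K\rho^{q-1}}f^{q-1}.$$
Lemma 5.1 and $f^{(0)}\lll\delta$ give the formula for $t_{j,k}$. In particular, $t_{j,k}=\widetilde\Theta(K\sigma_0^{2-q}/\eta)\lll T_*$. The sequence $f$ increases on $[\delta/2,\delta]$ and always satisfies $f^+\ge\gamma f$. This proves part 1.

After $t_{j,k}$, unrolling (4) gives
$$\frac\eta N\,\sigma'(\delta/2)\sum_{i\in\mathcal T_{j,k}}\mathsf D_{t_{j,k}}^t[\ell_i]\le f^{(t)}=\widetilde O(1).$$
The summands are comparable, so each is $\widetilde O(K/\eta)\lll t_{j,k}$. This proves part 2 and shows that $\mathsf D_0^t[\ell_i]\le t_{j,k}$ at all times. By (5),
$$|x^{(t)}-\gamma^tx^{(0)}|=\widetilde O(\mu t_{j,k})=\widetilde O(\nu^q/n).$$
This proves part 3 and closes the induction. ∎

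For $t\ge T_*$, a specific example thus has $F_y\ge\sigma(\delta/2)=\widetilde\Omega(1)$. By Lemmas A.2 and A.4, it also has $F_{-y}\lll1$. This holds for every specific training example, and for a new one except with probability $\exp(-n^c)$.

**Lemma B.2 (Noise memorization).**

1. *Suppose that the run is calm. Fix $\epsilon>0$ and let $X\ge1$. If $x^{(0)}\le X$ and $t\le(1-\epsilon)T(X)$, then $x_+^{(t)}=O(x_+^{(0)}+\iota)$.*
2. *Suppose that the run is $B_*$-bounded and all $\alpha a_{j,r}\le\delta$. For each shared example, $Z_i$ reaches $\delta$ at a time $t_i\le(1+o(1))T(X_i)\le T_*$. Afterwards, $Z_i\ge\delta/2$ and $\mathsf D_{t_i}^t[\ell_i]=\widetilde O(N/(\eta\nu^2))$.*

*Proof.* By (5) and Lemma A.2, the sequence $\hat x=x_++\iota$ satisfies $\hat x^+\le\hat x+(1+o(1))\mu\hat x^{q-1}$. Lemma 5.1 gives $(\hat x^{(t)})^{2-q}\ge(\epsilon/2)(\hat x^{(0)})^{2-q}$, proving part 1.

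In part 2, $Z_i\le\delta$ implies $\ell_i\ge1/2-o(1)$. Since $\eta\lambda\lll\mu$, every own coordinate with $x\ge1$ then satisfies $x^+\ge x+(1-o(1))\mu x^{q-1}$. Lemma 5.1 bounds $t_i$. The same inequality and $Z_i^+\ge\gamma Z_i$ keep $Z_i$ above $\delta/2$. After $t_i$ we therefore have
$$Z_i^+\ge\gamma Z_i+\frac{\eta\nu^2}{2N}\sigma'(\delta/4)\,\ell_i.$$
Unroll this inequality and use $Z_i=\widetilde O(1)$. ∎

**Lemma B.3 (The push).** *Fix $\epsilon\in(0,1)$. Suppose that the run is calm up to $t$ and that $\tau=\Delta t\le(1-\epsilon)\kappa_n$. Then all but $o(N)$ examples have $Z_i\le\delta/2$ throughout $[0,t]$, and*
$$\frac{P_{j,r}^{(t)}}{\sigma_0g}\le\frac{\theta_n}{q-2}\Big[\tau+\frac{1-p}p\min(\tau,\omega_n)\Big]+o(1+\theta_n\tau).$$
*If all $\alpha a_{j',r'}\le\delta$ throughout $[0,t]$, the matching lower bound also holds.*

*Proof.* Choose $\epsilon'>0$ small enough for (E6) and such that $(1-\epsilon)(1+\epsilon')^{q-2}<1$. Call a coordinate *high* if $x^{(0)}>X:=(1+\epsilon')g_R$. By (9), Lemma B.2(1) applies to all other coordinates, so they remain $O(g_R)$ from above. At most $2mNR^{-1-\epsilon'}=o(N)$ examples have a high coordinate. This proves the first claim.

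We have $\Gamma_\delta=O(\log n)$. By (6) and the definition of $R$, the high coordinates of one neuron contribute at most
$$NR^{-1-\epsilon'}\cdot O(\beta\log n/\nu^2)=o(\sigma_0)$$
to its push.

For any other coordinate and $t'\le t$, equation (5), Lemma B.2(1) and $\mu t\le g_R^{2-q}=o(1)$ give $|x^{(t')}-x^{(0)}|\le o(1)(1+|x^{(0)}|)^{q-1}$. Hence
$$\sigma'(\langle\mathbf w_{j,r}^{(t')},\boldsymbol\xi_{i,h}\rangle)=\Big(\frac{\nu\sigma_0}\rho\Big)^{q-1}\Big[(x_+^{(0)})^{q-1}+o(1)(1+|x^{(0)}|)^{2q}\Big]. \tag{10}$$
By (E5) and $\ell_i\le1/2+o(1)$, these coordinates of the shared examples contribute at most
$$(1+o(1))\,\frac{\eta tp\beta c_q}2\Big(\frac{\nu\sigma_0}\rho\Big)^{q-1}=(1+o(1))\,\sigma_0g\,\frac{\theta_n\tau}{q-2}.$$
If all $\alpha a\le\delta$, the shared examples without a high coordinate have $\ell_i=1/2+o(1)$. By Cauchy–Schwarz and (E5), the other $o(N)$ examples carry only $o(N)$ of $\sum_i(x_+^{(0)})^{q-1}$. This gives the matching lower bound for the shared examples.

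By Lemma B.1(3), equation (10) holds for every coordinate of a specific example. By Lemma B.1(2) and (E5), their contribution is
$$(1+o(1))\,\sigma_0g\,\frac{\theta_n}{q-2}\,\frac{1-p}p\cdot\frac1{2K}\sum_{j',k}\min(\tau,\Delta t_{j',k}).$$
By Lemma B.1(1) and (E4), the last average is $\min(\tau,\omega_n)+o(\tau)$. ∎

**Proof of Lemma 5.2.** For small $\epsilon'>0$, the solutions of the equation in (2) with initial values in $[-2,1+\epsilon']$ exist on $[0,\tau_0]$. They are ordered by their initial values and bounded in absolute value by some constant $U$.

Stop the run when some $|u_{j,r}|$ first exceeds $U+1$. Before that time, all $\alpha|a_{j,r}|\lll1$, so Lemma B.3 holds with both bounds. Its first claim and Lemma A.2(4) give $\bar\ell_{\pm1}=1+o(1)$. Equation (7) becomes
$$u_{j,r}^{(t)}=u_{j,r}^{(0)}+\frac\Delta{q-2}\sum_{t'<t}|u_{j,r}^{(t')}|^{q-1}-\frac\theta{q-2}\Big[\tau+\frac{1-p}p\min(\tau,\omega)\Big]+o(1).$$
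This is the Euler scheme for the integral form of (2), with step $\Delta=o(1)$ and a uniform $o(1)$ error. By the discrete Gronwall inequality, each neuron stays within $o(1)$ of the solution with its initial value. One step changes $u_{j,r}$ by $o(1)$, so the stopping time is not reached. The claim follows from (E4) and continuity in the initial value. ∎

## C Proof of Theorem 4.1

**Lemma C.1.** *Under the hypothesis of Theorem 4.1, $u_{j,r}^{(t)}\le O(1)$ for all $j,r$ and $t\ge0$. Moreover, either all $a_{j,r}^{(t)}\le0$ for $t\ge T_*$, or $\kappa_n=O(1)$.*

*Proof.* By passing to subsequences, it suffices to treat the following cases.

**Case 1: $\theta<\infty$ and $\kappa=\infty$.** Here $\theta>\theta_c(\omega)$, so $\mathsf u(\tau_0)<0$ for some finite $\tau_0$. By Lemma 5.2, all $u_{j,r}$ are bounded until then and are negative at that time. They remain nonpositive.

**Case 2: $\theta=\infty$ and $\kappa_n\theta_n\to\infty$.** Let $t_0=\lceil2(q-2)/(\theta_n\Delta)\rceil$. Then $\Delta t_0=o(\min(1,\kappa_n))$. For $t<t_0$, Lemma B.3 inductively gives $P_{j,r}=O(\sigma_0g)$. Thus the run is calm up to $t_0$.

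By (8), all $u_{j,r}\le1+o(1)$ up to $t_0$. The lower bound of Lemma B.3 gives $P_{j,r}^{(t_0)}\ge(2-o(1))\sigma_0g$. If a neuron were still positive at $t_0$, equation (7) would give $u_{j,r}^{(t_0)}\le-1+o(1)$, a contradiction.

In the remaining cases, $\kappa_n(1+\theta_n)=O(1)$. Then $\omega=0$ and $\kappa<\Psi(\theta)$. Also $\alpha/\nu=\widetilde O(N^{-1/q})$, so (9) and Lemma A.2(3) give
$$\alpha P_{j,r}=\widetilde O(\kappa_n\theta_n\alpha/\nu)\lll1.$$
By induction, the run is calm forever. We may assume that $g_R/g$ has a limit in $[1,\infty]$.

**Case 3: $\lim g_R/g>1$.** Choose a small $\epsilon$ with $(1-3\epsilon)g_R\ge g$. Let $t_1=\lfloor T((1-2\epsilon)g_R)\rfloor$, so that $\Delta t_1\to\kappa(1-2\epsilon)^{2-q}$.

We first bound $u$ up to $t_1$. If $\kappa=0$, equation (8) gives $u\le2$. If $\kappa>0$, then $\theta<\infty$ and $U=1+\max_{[0,\kappa]}\mathsf u$ is finite. Lemma 5.2 gives $u\le U$ up to rescaled time $(1-\epsilon)\kappa$. The remaining rescaled time is $O(\epsilon)$, so (8) gives $u\le2U$ if $\epsilon$ is small.

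Fix $(j,r)$ and one of the $NR^{-1+\epsilon}$ examples in (E6). Since $t_1\le(1-\epsilon)T(g)$, Lemma B.2(1) shows that its own coordinates other than $z_{j,r,i,2}$ have $z_+\lll1$ up to $t_1$. Hence $M_i\le Z_i+o(1)$. Lemma B.2(2) gives $t_i\le(1-\epsilon/2)t_1$.

Suppose that $Z_i\le c_1\log n$ throughout $[t_i,t_1]$. Then $\ell_i\ge n^{-c_1}/3$ there, and $\mathsf D_{t_i}^{t_1}[\ell_i]=\Omega(n^{-c_1}t_1)$. By Lemma B.2(2) and (9), this sum is $\lll t_1$. For a small constant $c_1>0$, that is a contradiction. Since $\gamma^{t_1}=1-o(1)$, we conclude that $z_{j,r,i,2}^{(t_1)}=\Omega(\log n)$.

In this case $R>m$, so (6) yields
$$P_{j,r}^{(t_1)}\ge NR^{-1+\epsilon}\,\Omega(\beta\log n/\nu^2)=\Omega(\sigma_0R^\epsilon).$$
If $u_{j,r}^{(t_1)}$ were positive, the first two terms of (7) would be $O(1)$. The last term tends to $-\infty$, because $R^\epsilon/g\to\infty$. Thus every neuron is nonpositive from $t_1$ onward.

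**Case 4: $g_R/g\to1$.** Now $R$ is polylogarithmic, so $\kappa_n\theta_n=\widetilde O(R\nu\sigma_0)\lll1$. Either $\kappa=0$ or $\theta=0$. In both cases $\kappa<1$.

Put $U=4(1-\kappa)^{-1/(q-2)}$, and assume inductively that all $u\le U$ up to time $t$. If $t\le T_*$, then Lemma B.2(2), (E4) and (9) give
$$\Delta\sum_{t'<t}\bar\ell_j^{(t')}\le\frac{4\Delta}{pN}\sum_{i\in\mathcal S_j}\Big[\frac{1+o(1)}2T(X_i)+\widetilde O\Big(\frac N{\eta\nu^2}\Big)\Big]\le\kappa+o(1).$$
By (8), $u^{(t)}\le U/3$. If $t>T_*$, the same lemma gives $\Delta\mathsf D_{T_*}^t[\bar\ell_j]=o(1)$. Restarting (7) at $T_*$ shows that every positive $u^{(t)}$ is at most $U/3+o(U^{q-1})$. One step increases a positive $u$ by $o(1)$, which closes the induction. ∎

The push can be very large when $\theta$ is large. The next lemma shows that it cannot drive the reversed components arbitrarily far.

**Lemma C.2.** *If $\alpha a_{j,r}^{(t)}\le\delta$ for all $j,r,t$, then the run is $B_*$-bounded forever.*

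*Proof.* Assume that it is $B_*$-bounded up to $t$, and fix $j$. Call a step *bad* if $\alpha a_{j,r}\le-2$ for some $r$. The quantity $V=\sum_r(-\alpha a_{j,r}-1)_+$ starts at zero, and (3) gives
$$V^+\le\gamma V+\eta\alpha\sum_r\pi_{j,r}-\mathbf 1\{\text{bad}\}\,\eta\alpha^2\Lambda_{-j}.$$
For $i\in\mathcal S_{-j}$, let $D_i=\frac\eta N\mathsf D_0^t[\ell_i\mathbf 1\{\text{bad}\}]$. Since $V\ge0$, Lemma A.2(3) implies
$$\nu^2\sum_{i\in\mathcal S_{-j}}D_i\le\frac{\nu^2}\alpha\sum_rP_{j,r}^{(t)}=\widetilde O(N\beta/\alpha)=o(N).$$

Consider an own coordinate $z$ of such an example. At a step that is not bad, $F_{-y_i}\le2m+o(1)$. As in Lemma A.2, the gradient increment of $z$ is then at most $\eta\lambda$ whenever $z\ge\Gamma_2-1$. Thus $(z-\Gamma_2)_+$ contracts by the factor $\gamma$ at these steps. At a bad step it gains at most $2\eta\nu^2\ell_i/N$ in addition. It follows that $Z_i^{(t)}\le\Gamma_2+2\nu^2D_i$.

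Hence all but $o(N)$ examples in $\mathcal S_{-j}$ have $Z_i\le\Gamma_2+1$, and so $F_{y_i}\le B_*-2$. If some $\alpha a_{j,r}^{(t)}\le-(B_*-1)$, these examples have $F_{-y_i}\ge B_*-2$, and so $\ell_i\ge1/2$. Then $\alpha\Lambda_{-j}\ge\alpha p/5>\beta$, and this $a_{j,r}$ increases. No other neuron can cross $-B_*/\alpha$ in one step. ∎

**Proof of Theorem 4.1.** By Lemmas C.1 and C.2, Lemmas B.1 and B.2(2) apply at all times. Put $\varepsilon=\lambda\beta/n$. Take any $t\ge\log^2n/(\eta\lambda)\ge T_*$ with $\|\nabla L\|_F\le\varepsilon$. By Lemma A.3, this excludes only $\mathrm{poly}(n)/\eta$ iterations.

*Step 1: loss derivatives.* Taking the inner product of the gradient with $\boldsymbol\zeta_{i,h}^*$ gives
$$\Big|\lambda z_{j,r,i,h}-\frac{jy_i}N\ell_i\|\boldsymbol\zeta_{i,h}\|^2\sigma'(\langle\mathbf w_{j,r},\boldsymbol\xi_{i,h}\rangle)\Big|\le2\nu\varepsilon\lll\lambda. \tag{11}$$
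Each shared example has $Z_i=\widetilde\Theta(1)$. Applying (11) to its largest own coordinate gives $\ell_i=\widetilde\Theta(\lambda N/\nu^2)\lll1$. These examples are therefore classified correctly. So are the specific examples, by Lemma B.1. The training error is zero.

Summing (11) over all coordinates of a neuron gives $\pi_{j,r}=\widetilde O(\lambda N\beta/\nu^2)$. The largest own coordinates of $\mathcal S_j$ alone give $\sum_r\pi_{j,r}=\widetilde\Omega(\lambda N\beta/\nu^2)$. Thus, for both $j$,
$$\Lambda_j=\widetilde\Theta(\lambda N/\nu^2),\qquad \max_r\pi_{j,r}=\widetilde\Theta(\lambda N\beta/\nu^2)\ggg\varepsilon. \tag{12}$$

*Step 2: positive components.* Taking the inner product of the gradient with $j\mathbf v$ gives
$$\big|\lambda a_{j,r}-\alpha\Lambda_j\sigma'(\alpha a_{j,r})-\alpha\Lambda_{-j}\sigma'(-\alpha a_{j,r})+\pi_{j,r}\big|\le\varepsilon. \tag{13}$$
Suppose that $a_{j,r}>0$. By Lemma C.1, $\kappa_n=O(1)$ and $a_{j,r}=\widetilde O(\sigma_0)$. Then (12) gives
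$$\alpha\Lambda_j\sigma'(\alpha a_{j,r})\le\lambda a_{j,r}\,\widetilde O\big(\kappa_n(\nu\sigma_0)^{q-2}\big)\le\lambda a_{j,r}/2.$$
By (13), $a_{j,r}\le2\beta/n$ and $\pi_{j,r}\le\varepsilon$. In particular, the neuron that maximizes $\pi_{j,r}$ has $a_{j,r}\le0$.

*Step 3: reversed components.* Put
$$A_j=\max_r(-a_{j,r})_+,\qquad \phi(A)=A+\frac{N\alpha}{\nu^2}\sigma'(\alpha A).$$
The function $\phi$ is increasing. Apply (12) and (13) to the neuron attaining $A_j$ and to the neuron maximizing $\pi_{j,r}$. This gives
$$\phi(A_j)=\widetilde\Theta(N\beta/\nu^2)\qquad(j=\pm1).$$
Hence $\sigma'(\alpha A_j)=\widetilde O(\beta/\alpha)<1$, so $\alpha A_j<\rho$. On this range $\phi(A)/A$ is nondecreasing, and therefore $A_1/A_{-1}=\widetilde\Theta(1)$. Also $\phi(A)\le2AN/(\rho\nu^2)$, so $A_j=\widetilde\Omega(\beta)$.

*Step 4: test error.* Take a new shared example with label $y$ that satisfies Lemma A.4(2). We have $F_{-y}\ge\sigma(\alpha A_{-y})$. Every pre-activation in $F_y$ is at most
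$$\max\Big\{\frac{2\alpha\beta}n,\ \beta A_y+\max_{r,h}|\langle\mathbf w_{y,r},\boldsymbol\zeta_h\rangle|\Big\}\lll\alpha A_{-y}.$$
By convexity, $\sigma(cz)\le c\,\sigma(z)$ for $0\le c\le1$. Since $F_y$ has only $mH$ terms, $F_y<F_{-y}$.

Thus a new shared example is misclassified with probability $1-o(1/n)$. A new specific example is misclassified with probability at most $\exp(-n^c)$, as noted after Lemma B.1. The test error of every task is $p\pm o(1/n)$. ∎

## D Proof of Theorem 4.2

Put $f_j=\max_r\alpha a_{j,r}$, and let $Q_j$ be the first time that $f_j\ge\delta$.

**Step 1: the shared feature is learned.** The hypotheses imply $\tau_\infty<\kappa$. Indeed, either $\omega=0$ and $\tau_\infty=\Psi(\theta)$, or $\omega>0$ and $\kappa=\infty$. Fix $\tau_1\in(\tau_\infty,\kappa)$, and let $t_1=\lfloor\tau_1/\Delta\rfloor\le T_*$.

By induction with the upper bound of Lemma B.3, the run is calm up to $t_1$, and $P_{j,r}\le C\sigma_0g$ for a constant $C$. The same lemma gives $\bar\ell_j\ge1-o(1)$ before $\min(Q_j,t_1)$.

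Choose $U\ge1$ with $3U^{2-q}<\tau_1-\tau_\infty$. Choose $\tau_0<\tau_\infty$ with $\mathsf u(\tau_0)=U+C+1$, and put $t_0=\lfloor\tau_0/\Delta\rfloor$. By Lemma 5.2 and equation (7) restarted at $t_0$, the neuron leading class $j$ at $t_0$ satisfies
$$u^{(t)}\ge W_t:=U+\frac\Delta{2(q-2)}\sum_{t_0\le t'<t}(u^{(t')})^{q-1}\qquad\text{for }t_0\le t\le\min(Q_j,t_1).$$
Thus $W_{t+1}\ge W_t+\frac\Delta{2(q-2)}W_t^{q-1}$. Before $Q_j$ we have $W_t\le\delta/(\alpha\sigma_0g)$, so $\Delta W_t^{q-2}=o(1)$. By Lemma 5.1, this can last for at most $3U^{2-q}/\Delta$ steps. Hence $Q_j\le t_1$ for both $j$.

**Step 2: the shared feature is retained.** We prove by induction that the run is calm and that $f_j\ge\delta/2$ from $Q_j$ onward. Assume both up to time $t$. Since $\kappa>\Psi(\theta)\ge1$, we have $N\alpha^q\ge\nu^q$. Together with (C3), this gives
$$\nu^2/\alpha^2\le N^{2/q}\lll N,\qquad \lambda\lll\alpha^2.$$

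Let $\bar P=\sum_{j,r}P_{j,r}^{(t)}$. For $i\in\mathcal S_j$, let $D_i=\frac\eta N\mathsf D_{Q_j}^t[\ell_i]$. From $Q_j$ onward, equation (3) gives
$$f_j^+\ge\gamma f_j+\eta\alpha^2\sigma'(\delta/2)\Lambda_j-\eta\alpha\sum_r\pi_{j,r}. \tag{14}$$
Unroll this inequality and use $f_j=\widetilde O(1)$. Summing over all shared examples, we obtain
$$\alpha^2\sum_iD_i=\widetilde O(1+\alpha\bar P).$$

Conversely, split the push into three parts. The steps before $t_1$ contribute $\widetilde O(\sigma_0)$. The specific examples contribute $\widetilde O(K\beta\nu^{q-1}\sigma_0)$, by (6) and Lemma B.1(3). The shared examples after $t_1$ contribute at most $2m\beta\sum_iD_i$. Therefore
$$\alpha\bar P\le\widetilde O\Big(\sigma_0+K\alpha\beta\nu^{q-1}\sigma_0+\frac\beta\alpha(1+\alpha\bar P)\Big).$$
By (1) and $\beta\lll\alpha$, it follows that $\alpha\bar P\lll1$ and $\sum_iD_i=\widetilde O(\alpha^{-2})$. In particular, $(-\alpha a_{j,r})_+\lll1$, so the run is calm at $t+1$.

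Suppose that $t\ge Q_j$. By Lemma B.3, all but $o(N)$ examples have $Z_i^{(Q_j)}\le\delta/2$. For $i\in\mathcal S_j$, equation (5) gives $Z_i^{(t)}\le Z_i^{(Q_j)}+2\nu^2D_i$. Since $\nu^2\sum_iD_i\lll N$, all but $o(N)$ examples in $\mathcal S_j$ have $Z_i^{(t)}\le\delta$.

If $f_j\le\delta$, Lemma A.2(4) now gives $\Lambda_j\ge p/5$. By (14),
$$f_j^+-f_j\ge\eta\big(\widetilde\Omega(\alpha^2)-\lambda-m\alpha\beta\big)>0.$$
If $f_j>\delta$, then $f_j^+\ge\delta/2$ directly from (14). This closes the induction.

**Step 3: training and test error.** Let $t\ge T_*$. By Step 2 and Lemma B.1, every example from every task has $F_y\ge\sigma(\delta/2)=\widetilde\Omega(1)$.

The positive parts of the opposite feature pre-activations are $\lll1$, by Step 2 and Lemma A.2. The same holds for the opposite noise pre-activations of every training example, by Lemma A.2. For a new example it holds except with probability $\exp(-n^c)$, by Lemma A.4(1). In all these cases $F_{-y}\lll1$, so the prediction is correct. Lemma A.3 gives the gradient bound. ∎
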